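# Explicit Abilities with Imperfect Information and Perfect Recall: Decidability and Tight Model-Checking Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abilities augmented concurrent game structures (ACGS) give each agent its own strategy type, which binds the agent whether it acts in a coalition or against one. Zhang, Song and Chen gave PSPACE/2EXPTIME bounds for model checking ATL/ATL\* on ACGS, provided that no agent has imperfect information together with perfect recall (type iR). We determine how far this proviso can be lifted in terms of strategy types, for explicitly given models. When all opponents are memoryless, both logics are EXPSPACE-complete, with any number of iR agents and no assumption on their observations. When the opponents are arbitrary and each coalition has at most one iR member, ATL is 2EXPTIME-complete and ATL\* is 3EXPTIME-complete. The latter bound drops to 2EXPTIME if the partners of the iR member are memoryless. All remaining combinations of types are undecidable. The results also hold with state-based epistemic modalities.

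## 1 Introduction

Multiagent systems are commonly modelled as *concurrent game structures* (CGS) and specified in the alternating-time temporal logics ATL and ATL\* [Alur et al., 2002]. What a coalition can enforce depends on whether agents have perfect or imperfect information (I or i), and on whether they have perfect recall or no memory (R or r) [Schobbens, 2004]. Traditionally one of these four types is imposed on the whole coalition, and its opponents are unrestricted.

Zhang et al. [2018] moved this choice into the model. In their *abilities augmented CGS* (ACGS), every agent has a fixed type. Their main theorem concerns the epistemic extensions ATLK and ATLK\* of the two logics. It states that, on ACGS without iR agents, model checking is in PSPACE for ATLK and 2EXPTIME-complete for ATLK\*. Two issues remain. (1) The type iR is excluded altogether, although the undecidability result behind this exclusion [Dima and Tiplea, 2011] uses two cooperating iR agents and an opponent with perfect recall. (2) The PSPACE bound is derived from the claim that perfectly informed coalition members need no memory for ATL goals. This claim fails on ACGS (Proposition 1).

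We resolve both issues by proving the classification in Table 1. An instance belongs to a cell if every modality $\langle\langle A\rangle\rangle$ in the formula meets the conditions of that row and column. The *opponents* are the agents outside $A$. In every row, $A$ may have any number of memoryless members.

| Members of $A$ | ATLK, memoryless opponents | ATLK, arbitrary opponents | ATLK\*, memoryless opponents | ATLK\*, arbitrary opponents |
|---|---|---|---|---|
| no iR | PSPACE† | PSPACE† | EXPSPACE | 2EXPTIME† |
| one iR, no IR | EXPSPACE | 2EXPTIME | EXPSPACE | 2EXPTIME |
| one iR, some IR | EXPSPACE | 2EXPTIME | EXPSPACE | 3EXPTIME |
| two or more iR | EXPSPACE | undecidable† | EXPSPACE | undecidable† |

*Table 1: Model checking on explicitly given ACGS. Each decidable problem is complete for the class shown. Entries marked † were stated in, or essentially follow from, earlier work (Section 7).*

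The last row shows that memoryless opponents restore decidability for any number of iR agents, with no hierarchy of information and no public actions. The second row shows that weaker opponents can also make verification harder. Reachability for one imperfectly informed player against an unrestricted opponent is EXPTIME-complete [Reif, 1984], and adding a memoryless opponent makes it 2EXPTIME-complete.

The table also determines which assignments of types admit model checking of *all* formulae. They are those with at most one iR agent or at most two perfect-recall agents (Corollary 1).

## 2 Concurrent Game Structures

For a sequence $\rho=\rho_0\rho_1\ldots$, we write $\rho_{[0..j]}$ for $\rho_0\ldots\rho_j$. A CGS is a tuple
$$\mathcal G=(S,S_0,Ag,(Ac_i)_{i\in Ag},(\sim_i)_{i\in Ag},(P_i)_{i\in Ag},\Delta,\lambda).$$
Here $S$, $S_0\subseteq S$, $Ag$ and $Ac_i$ are finite sets of states, initial states, agents and actions of agent $i$. Each $\sim_i$ is an equivalence on $S$. The protocol $P_i$ maps states to nonempty subsets of $Ac_i$ and is constant on $\sim_i$-classes. The function $\lambda$ labels states with sets of atomic propositions. The transition function $\Delta:S\times\prod_i Ac_i\to S$ is given as an explicit table.

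For $A\subseteq Ag$, let $P_A(s)=\prod_{i\in A}P_i(s)$, which is a singleton if $A=\emptyset$. For histories $h,h'\in S^+$, we write $h\sim_i h'$ if they have the same length and are pointwise $\sim_i$-related.

**Strategies.** A strategy of agent $i$ maps each history ending in $s$ to an action in $P_i(s)$. Every strategy has type IR. A strategy has type

- iR if it agrees on $\sim_i$-related histories;
- Ir if it depends only on the last state;
- ir if it depends only on the $\sim_i$-class of the last state.

We fix a legal *default action* for every agent $i$ and every $\sim_i$-class.

**Abilities and Outcomes.** An ACGS is a pair $\mathcal M=(\mathcal G,\pi)$, where $\pi$ assigns a type to each agent and $\sim_i$ is the identity whenever $\pi(i)\in\{\mathrm{IR},\mathrm{Ir}\}$. Agents of type ir or Ir are *memoryless*. The others are *perfect-recall* agents.

A collective strategy $\xi$ of $A$ consists of a strategy of type $\pi(i)$ for each $i\in A$, and $\xi(h)$ denotes the tuple of actions it prescribes after $h$. The set $\mathcal O(s,\xi)\subseteq S^\omega$ of *outcomes* consists of the plays from $s$ produced by $\xi$ together with some collective strategy of $Ag\setminus A$.

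## 3 Alternating-Time Temporal Logics

The state formulae $\varphi$ and path formulae $\psi$ of ATL\* are given by
$$\varphi::=q\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\langle A\rangle\rangle\psi,\qquad
\psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\mathbf X\psi\mid\psi\,\mathbf U\,\psi .$$
Boolean and temporal operators have their usual meaning, including the derived operators $\mathbf F$, $\mathbf G$ and release $\mathbf R$. We have $\mathcal M,s\models\langle\langle A\rangle\rangle\psi$ iff $A$ has a collective strategy $\xi$ such that every path in $\mathcal O(s,\xi)$ satisfies $\psi$. Such a $\xi$ is called *winning*. In ATL, the formula $\psi$ must have the form $\mathbf X\varphi$, $\varphi_1\mathbf U\varphi_2$ or $\varphi_1\mathbf R\varphi_2$.

ATLK and ATLK\* add the state formulae $\mathbf K_i\varphi$, $\mathbf E_A\varphi$, $\mathbf D_A\varphi$ and $\mathbf C_A\varphi$. These assert $\varphi$ in all states related to the current one by, respectively, $\sim_i$, $\bigcup_{i\in A}\sim_i$, $\bigcap_{i\in A}\sim_i$ and the transitive closure of $\bigcup_{i\in A}\sim_i$.

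The *model-checking problem* asks whether a state formula holds in all initial states. A formula $\langle\langle A\rangle\rangle\psi$ is *simple* if $\psi$ is an LTL formula. These definitions are those of Zhang et al. [2018].

**Automata and Games.** We use nondeterministic Büchi automata (NBA), deterministic parity automata (DPA) and parity games. The parity condition requires the least rank seen infinitely often to be even. We rely on the following results.

- **(F1)** An LTL formula $\psi$ can be translated in exponential time into an NBA with $2^{O(|\psi|)}$ states [Vardi and Wolper, 1994].
- **(F2)** An NBA with $\nu$ states can be translated into a DPA with $2^{O(\nu\log\nu)}$ states and $O(\nu)$ ranks, in time polynomial in that state bound and the alphabet size [Piterman, 2006].
- **(F3)** In a parity game with finitely many ranks, on a finite or infinite graph, the winner has a positional winning strategy [Zielonka, 1998]. Games with $v$ vertices and $r$ ranks can be solved in time $v^{O(r)}$ [Jurdziński, 2000].

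## 4 Outcomes against Memoryless Agents

In this section and the next, we fix an ACGS $\mathcal M$, a state $s$ and a simple formula $\langle\langle A\rangle\rangle\psi$. Let $n=|\mathcal M|+|\psi|$.

**Scenarios.** A *scenario* is a collective strategy of the memoryless opponents. It can be written in polynomial space, so the set $\Gamma$ of scenarios has size $2^{\mathrm{poly}(n)}$. For $\gamma\in\Gamma$ and $a\in P_A(t)$, let $\mathrm{Post}_\gamma(t,a)$ be the set of states reached from $t$ in one step when $A$ plays $a$, the memoryless opponents follow $\gamma$, and the other opponents play any legal actions.

**Lemma 1.** *We have $\rho\in\mathcal O(s,\xi)$ iff $\rho_0=s$ and there is $\gamma\in\Gamma$ such that $\rho_{j+1}\in\mathrm{Post}_\gamma(\rho_j,\xi(\rho_{[0..j]}))$ for all $j$.*

*Proof.* Necessity is immediate. For sufficiency, let $b_j(i)$ be the action of the perfect-recall opponent $i$ in a tuple witnessing step $j$. Let $i$ play $b_j(i)$ on histories of length $j+1$ whose last state is $\sim_i$-related to $\rho_j$, and the default action on all other histories. This strategy is legal and has type iR, hence also IR. Together with $\xi$ and $\gamma$, these strategies produce $\rho$. ∎

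Since the scenario is fixed during a play, the coalition can learn about it. Proposition 2 of Zhang et al. [2018] asserts that changing the IR members of $A$ to Ir preserves the truth of simple ATL formulae. The following example refutes this.

**Proposition 1.** *There is a two-state ACGS with $\pi(1)=\mathrm{IR}$ and $\pi(2)=\mathrm{Ir}$ that satisfies $\langle\langle\{1\}\rangle\rangle\mathbf F\,goal$, but no longer does so when $\pi(1)$ is changed to $\mathrm{Ir}$.*

*Proof.* In the initial state each agent plays a bit. Equal bits lead to a sink labelled $goal$, and different bits leave the state unchanged. Agent 2 always plays the same bit there, so agent 1 wins by playing 0 and then 1. A memoryless strategy of agent 1 is defeated by the opposite bit. ∎

**Records.** What a perfectly informed agent learns can be stored in polynomial space. A *record* is a set $K$ of triples $(t,a,t')$ with $t,t'\in S$ and $a\in P_A(t)$. It is *consistent* if a single $\gamma\in\Gamma$ satisfies $t'\in\mathrm{Post}_\gamma(t,a)$ for all its triples. There are at most $n^2$ triples, and consistency is in NP.

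The *record arena* $\mathcal H$ has as positions the pairs $(t,K)$ with $K$ consistent. For $a\in P_A(t)$, it has the move
$$(t,K)\xrightarrow{a}(t',K\cup\{(t,a,t')\})$$
whenever the new record is consistent. Every position has an $a$-successor for every legal $a$.

**Lemma 2.** *We have $\rho\in\mathcal O(s,\xi)$ iff $\mathcal H$ has a path $(\rho_0,K_0)(\rho_1,K_1)\ldots$ from $(s,\emptyset)$ whose $j$-th move is labelled $\xi(\rho_{[0..j]})$, for all $j\ge0$.*

*Proof.* If $\rho$ is an outcome, the scenario given by Lemma 1 shows that all records along $\rho$ are consistent. Conversely, the records on a path increase, so they are eventually equal to some consistent $K$. A scenario witnessing the consistency of $K$ accounts for every step of $\rho$, and Lemma 1 applies. ∎

## 5 Model-Checking Algorithms

We first decide simple formulae and then treat nesting.

The memoryless members of $A$ can be eliminated. We enumerate their collective strategies, substitute each one into $\Delta$, and delete these agents. The formula holds iff it holds in one of the resulting structures. The enumeration needs polynomial space and exponentially many iterations, which affects none of our bounds. In Sections 5.1–5.3 we therefore assume that all members of $A$ have perfect recall.

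### 5.1 Arbitrary Coalitions against Memoryless Opponents

If all opponents are memoryless, each $\mathrm{Post}_\gamma(t,a)$ is a singleton. A collective strategy then yields one play per scenario. We guess all these plays in parallel, keeping track of the scenarios that each member has not yet told apart.

Let $(Q,Q_0,\delta,F)$ be an NBA for $\psi$. We define a graph whose vertices are the tuples
$$\big((t_\gamma,q_\gamma)_{\gamma\in\Gamma},\ (\approx_i)_{i\in A}\big),$$
where $t_\gamma\in S$, $q_\gamma\in Q$, and each $\approx_i$ is an equivalence on $\Gamma$. A vertex is *initial* if $t_\gamma=s$ and $q_\gamma\in Q_0$ for all $\gamma$, and every $\approx_i$ equals $\Gamma\times\Gamma$. There is an edge to $((t'_\gamma,q'_\gamma)_\gamma,(\approx'_i)_i)$ if there are actions $a_\gamma\in P_A(t_\gamma)$ such that, for all $\gamma,\gamma'\in\Gamma$ and $i\in A$:

1. $\gamma\approx_i\gamma'$ implies $a_\gamma(i)=a_{\gamma'}(i)$;
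2. $\mathrm{Post}_\gamma(t_\gamma,a_\gamma)=\{t'_\gamma\}$ and $q'_\gamma\in\delta(q_\gamma,\lambda(t_\gamma))$;
3. $\gamma\approx'_i\gamma'$ iff $\gamma\approx_i\gamma'$ and $t'_\gamma\sim_i t'_{\gamma'}$.

An infinite path from an initial vertex is *good* if, for every $\gamma$, the component $q_\gamma$ lies in $F$ infinitely often.

**Lemma 3.** *If all opponents are memoryless, then $\mathcal M,s\models\langle\langle A\rangle\rangle\psi$ iff there is a good path. This can be decided in EXPSPACE.*

*Proof.* On a path from an initial vertex, let $\rho^\gamma$ be the sequence of the components $t_\gamma$. Condition 3 gives, by induction on $j$,
$$\gamma\approx_i\gamma'\text{ at step }j\iff\rho^\gamma_{[0..j]}\sim_i\rho^{\gamma'}_{[0..j]}.\tag{1}$$

Suppose that $\xi$ is winning. For each $\gamma$, take the play $\rho^\gamma$ of $\xi$ against $\gamma$, together with an accepting run on it. Define the relations $\approx_i$ by (1). The actions $a_\gamma=\xi(\rho^\gamma_{[0..j]})$ satisfy condition 1, because each member acts alike on histories it cannot distinguish. Conditions 2 and 3 hold by construction, so we obtain a good path.

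Conversely, take a good path, and let $a^j_\gamma$ be actions witnessing its $j$-th edge. Let member $i$ play $a^j_\gamma(i)$ on every history $h$ with $h\sim_i\rho^\gamma_{[0..j]}$, and the default action on the remaining histories. This is well defined by (1) and condition 1. It is legal because $P_i$ is constant on $\sim_i$-classes, and it agrees on $\sim_i$-related histories. By induction on $j$, the resulting collective strategy produces $\rho^\gamma$ against $\gamma$. Each $\rho^\gamma$ has an accepting run, so the strategy is winning.

A vertex occupies $2^{\mathrm{poly}(n)}$ bits, and edges can be checked in exponential space. A good path exists iff some reachable vertex lies on a nonempty closed walk that meets $q_\gamma\in F$ for every $\gamma$. We guess the path to that vertex and then the closed walk, one step at a time. It suffices to store a constant number of vertices and the set of scenarios already served. Savitch's theorem gives the bound. ∎

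### 5.2 Coalitions without iR Members

Now let all members have type IR, and let the opponents be arbitrary. Consider the perfect-information game on $\mathcal H$ in which the coalition chooses $a$ and an adversary chooses an $a$-successor. Once a strategy is fixed, the history of states determines all earlier coalition actions, and hence the records. Strategies in this game therefore translate into collective strategies and back. By Lemma 2, the formula holds at $s$ iff the coalition can enforce $\psi$ from $(s,\emptyset)$.

**Lemma 4.** *If $A$ has no iR member, simple ATL formulae can be decided in PSPACE and simple ATL\* formulae in 2EXPTIME.*

*Proof.* For ATL\*, take the product of $\mathcal H$ with a DPA for $\psi$. By (F1) and (F2), it has doubly exponentially many vertices and exponentially many ranks. Now apply (F3).

For ATL, the case $\mathbf Xq$ is decided by inspecting the moves from $(s,\emptyset)$. In the other cases, let $W(K)$ be the set of states $t$ such that $(t,K)$ is winning. For $Z\subseteq S$, let $\mathrm{Pre}_K(Z)$ be the set of states $t$ with an action $a\in P_A(t)$ such that every move $(t,K)\xrightarrow{a}(t',K')$ satisfies
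$$t'\in Z\ \text{ if }K'=K,\qquad t'\in W(K')\ \text{ if }K'\ne K.$$
A play that leaves the positions with record $K$ never returns to them. Writing $[q]$ for the set of states labelled $q$, the usual fixed-point characterisations thus become
$$W(K)=\mu Z.\ [q_2]\cup([q_1]\cap\mathrm{Pre}_K(Z))\qquad\text{for }q_1\mathbf Uq_2,$$
$$W(K)=\nu Z.\ [q_2]\cap([q_1]\cup\mathrm{Pre}_K(Z))\qquad\text{for }q_1\mathbf Rq_2.$$
We compute $W(\emptyset)$ by iteration, recomputing $W(K')$ recursively whenever it is needed. Each recursive call strictly enlarges the record, so the depth is at most $n^2+1$. Each call uses polynomial space. ∎

This restores the PSPACE bound stated by Zhang et al. [2018].

### 5.3 Coalitions with One iR Member

Let $A=\{i\}\cup B$, where $i$ has type iR and the agents in $B$ have type IR. The opponents are arbitrary. Let $O$ be the set of $\sim_i$-classes, and let $[t]_i$ be the class of $t$. We regard iR strategies of $i$ as functions on $O^+$.

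A *word game* is given by a finite set $C$, nonempty subsets $C(o)\subseteq C$ for $o\in O$, and an NBA over $O\times C$ with $\nu$ states. In each round Player 1 chooses $o\in O$ and Player 0 answers with some $c\in C(o)$. Player 0 wins if the resulting word is *rejected*. By (F2) and (F3), the game can be solved in time
$$\big(|O|\cdot|C|\cdot2^{O(\nu\log\nu)}\big)^{O(\nu)}=2^{\mathrm{poly}(\nu,\ \log|O|,\ \log|C|)}.\tag{2}$$

**Lemma 5.** *If $A$ has one iR member and no IR member, simple ATL\* formulae can be decided in 2EXPTIME.*

*Proof.* Let $C(o)$ be the set of actions legal for $i$ in $o$. The NBA accepts $(o_0,a_0)(o_1,a_1)\ldots$ iff there are a scenario $\gamma$ and a path $\rho\not\models\psi$ from $s$ with $\rho_j\in o_j$ and $\rho_{j+1}\in\mathrm{Post}_\gamma(\rho_j,a_j)$ for all $j$. It guesses $\gamma$ at the start, and then guesses $\rho$ and a run of an NBA for $\neg\psi$. Hence $\nu=|\Gamma|\cdot|S|\cdot2^{O(|\psi|)}=2^{\mathrm{poly}(n)}$.

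The strategies of Player 0 are exactly the iR strategies of $i$. By Lemma 1, such a strategy wins the word game iff all its outcomes satisfy $\psi$. The bound follows from (2). ∎

When $B\ne\emptyset$, Player 0 must also act for agents who see more than it does. It will announce a rule that tells them what to do in each position. The records ensure that such a rule need not refer to the whole history.

Take a DPA for $\psi$ with initial state $p_0$, transition function $\delta$ and $r$ ranks. Let $Y$ be the set of triples $y=(t,K,p)$, where $(t,K)$ is a position of $\mathcal H$ and $p$ is a state of the DPA. We write $\mathrm{st}(y)=t$ and give $y$ the rank of $p$. Each move $(t,K)\xrightarrow{a}(t',K')$ induces the moves $(t,K,p)\xrightarrow{a}(t',K',\delta(p,\lambda(t)))$. Let $y_0=(s,\emptyset,p_0)$.

A *rule* is a function $f$ on $Y$ with $f(y)\in P_B(\mathrm{st}(y))$. Let $C(o)$ consist of the pairs $(a,f)$ where $a$ is legal for $i$ in $o$ and $f$ is a rule. The NBA accepts a word $(o_j,(a_j,f_j))_{j\ge0}$ iff some sequence $y_0y_1\ldots$ violates the parity condition and satisfies
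$$\mathrm{st}(y_j)\in o_j\quad\text{and}\quad y_j\xrightarrow{(a_j,\,f_j(y_j))}y_{j+1}\qquad\text{for all }j.\tag{3}$$
It guesses this sequence, an odd rank that recurs, and a point after which no smaller rank occurs. Thus $\nu=O(r|Y|)$.

**Lemma 6.** *Player 0 wins this word game iff $\mathcal M,s\models\langle\langle A\rangle\rangle\psi$. Consequently, if $A$ has one iR member, simple ATL formulae can be decided in 2EXPTIME and simple ATL\* formulae in 3EXPTIME.*

*Proof.* ($\Rightarrow$) Let $\tau:O^+\to C$ be winning. On a history $\rho_{[0..j]}$, put $(a_j,f_j)=\tau([\rho_0]_i\ldots[\rho_j]_i)$. Agent $i$ plays $a_j$, which defines an iR strategy. The agents in $B$ play $f_j(y_j)$, where they compute $y_{j+1}$ as the unique $(a_j,f_j(y_j))$-successor of $y_j$ with state $\rho_{j+1}$. They use default actions if $\rho_0\ne s$, or once such a successor fails to exist.

Along an outcome $\rho$, all these successors exist, by Lemma 2 and induction on $j$. So (3) holds for a word consistent with $\tau$. That word is rejected, hence $y_0y_1\ldots$ satisfies the parity condition and $\rho\models\psi$.

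($\Leftarrow$) Let $(\theta,\xi_B)$ be winning, where $\theta$ is the strategy of $i$. Consider the infinite parity game on the pairs $(w,y)\in O^+\times Y$ in which $w$ ends with $[\mathrm{st}(y)]_i$. Ranks are inherited from $Y$. At $(w,y)$, the group $B$ chooses $b\in P_B(\mathrm{st}(y))$, and an adversary chooses a $(\theta(w),b)$-successor $y'$ of $y$. The game then moves to $(w\cdot[\mathrm{st}(y')]_i,\ y')$.

By Lemma 2, following $\xi_B$ wins this game from $([s]_i,y_0)$. By (F3), some positional strategy $g$ also wins from there. Define $\tau(w)=(\theta(w),g(w,\cdot))$, completing $g(w,\cdot)$ to a rule arbitrarily. If a word is consistent with $\tau$, then every sequence satisfying (3) gives a play consistent with $g$, and so satisfies the parity condition. The word is therefore rejected, and $\tau$ is winning.

For ATL, a DPA with at most four states suffices, so $\nu$ and $\log|C|$ are $2^{\mathrm{poly}(n)}$. For ATL\*, they are at most doubly exponential by (F1) and (F2). The bounds follow from (2). ∎

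### 5.4 The Overall Algorithm

Given an arbitrary formula, we label the states with its state subformulae, from the inside out. Boolean and epistemic operators take polynomial time. To evaluate $\langle\langle A\rangle\rangle\psi$, we replace the maximal state subformulae of $\psi$ by fresh propositions and apply one of Lemmas 3–6 at each state. This makes polynomially many calls on inputs of polynomial size, which proves the following.

**Theorem 1.** *Model checking ATLK\* on ACGS is decidable for the instances in which every coalition has at most one iR member or has only memoryless opponents. All upper bounds in Table 1 hold. If the modalities of a formula fall into different decidable cells, the largest of their bounds applies.*

## 6 Lower Bounds

All reductions use at most three agents, so polynomially many states and actions give a transition table of polynomial size. Actions that are not mentioned have no effect.

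The first bound is essentially due to Raju et al. [2020]. Appendix A gives a short proof for ACGS.

**Lemma 7.** *Model checking $\langle\langle\{1\}\rangle\rangle\mathbf F\,goal$ is PSPACE-hard for two agents of types $(\mathrm{IR},\mathrm{ir})$.*

### 6.1 Row Games and Transcripts

The other reductions start from a variant of tiling games [Chlebus, 1986]. A *row system* consists of a finite set $\Sigma$ of tiles, some of them *accepting*, a relation $V\subseteq\Sigma^2$, and deterministic finite automata for three languages $L_\bot,L_0,L_1\subseteq\Sigma^*$. It is *solitary* if $L_0=L_1$.

In the game of width $N$, Builder first writes a row in $L_\bot\cap\Sigma^N$. If the latest row contains an accepting tile, the game ends and Builder wins. Otherwise Spoiler names a *direction* $d\in\{0,1\}$, and Builder writes a row in $L_d\cap\Sigma^N$. In each column, the previous tile and the new tile must form a pair in $V$. Builder loses if no such row exists or if the game never ends.

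The next lemma is a routine consequence of [Chandra et al., 1981] and is proved in Appendix B.

**Lemma 8.** *Given a row system and $m\ge1$ in unary, deciding whether Builder wins is*

1. *EXPSPACE-hard for solitary systems and $N=2^m$;*
2. *2EXPTIME-hard for $N=2^m$;*
3. *3EXPTIME-hard for $N=2^{2^m}$.*

**Transcripts.** Let $\Pi$ be an alphabet of *payloads*, disjoint from $\{0,1\}$. A *block* is a word in $\{0,1\}^m\Pi$. Its bits, least significant first, form its *index*. In each reduction, agent 1 writes a sequence of blocks, called the *transcript*, at one letter per step. We cut the transcript into *segments* after each block of index $2^m-1$.

A transcript is *well indexed* if its first index is 0 and every further index is the preceding one plus 1 modulo $2^m$. The latter means that an index $c_0\ldots c_{m-1}$ is followed by the index $c'_0\ldots c'_{m-1}$ with
$$c'_k=c_k\oplus\bigwedge_{l<k}c_l\qquad(0\le k<m).\tag{4}$$
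For $R\subseteq\Pi^2$ and $u<2^m$, a transcript is *$R$-matched at $u$* if the payloads of any two successive blocks of index $u$ form a pair in $R$.

**The Parser.** For width $2^m$ we take $\Pi=\Sigma$ and read each segment as a row. The *parser* is a deterministic automaton that reads the transcript, and receives a direction together with the last letter of each row. It stores:

- the position in the current block;
- the current direction $d$, initially $\bot$;
- the state of the automaton for $L_d$ on the current row;
- whether this is the first block, whether all index bits read in this block are 1, and whether this row contains an accepting tile.

It *fails* if a letter is of the wrong kind, if the first index is not 0, or if a completed row is not in $L_d$. Unless it fails, it *finishes* at the end of a row containing an accepting tile. It has polynomial size.

A transcript is *correct*, for given directions, if the parser finishes on it, it is well indexed, and it is $V$-matched at every $u$. Correct transcripts are exactly the encodings of the plays of width $2^m$ won by Builder.

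### 6.2 Hardness for ATL

A memoryless agent that sees only the position within a block must repeat the same $m$ bits in every block. It can therefore hold a secret column number, although the model has too few states to store one.

**Lemma 9.** *Model checking $\langle\langle\{1\}\rangle\rangle\mathbf F\,goal$ is 2EXPTIME-hard for three agents of types $(\mathrm{iR},\mathrm{ir},\mathrm{IR})$, and EXPSPACE-hard for two agents of types $(\mathrm{iR},\mathrm{ir})$.*

*Proof.* We reduce from row games of width $2^m$. In the initial state, agent 2 chooses a number $k<m$. From then on, the state consists of $k$, the parser state, and the states of two monitors. In every step agent 1 supplies a letter, and agents 2 and 3 each supply a bit. The bit of agent 3 serves as the direction when a row ends.

- The *counter monitor* checks equation (4), for the chosen $k$, between all consecutive blocks. It needs constantly many bits.
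- The *column monitor* calls a block *selected* if, in each of its $m$ index steps, the bit of agent 2 equals the letter of agent 1. It stores the tile of the last selected block and checks that this tile is $V$-related to the tile of the next selected block.

If the parser fails or a monitor detects a violation, the play enters an unlabelled sink. Otherwise, when the parser finishes, the play enters a sink labelled $goal$.

The initial state and the sinks form singleton classes for all agents. In the other states, agent 1 observes only the parser state, and agent 2 observes only the position in the block. Up to irrelevant actions, a strategy of agent 2 is thus a pair $(k,u)$ with $u<2^m$. Under this strategy, the selected blocks are exactly those of index $u$.

If Builder has a winning strategy, agent 1 writes out the rows it prescribes, reading the directions from the parser state. The transcript is correct, so $goal$ is reached.

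Conversely, let agent 1 have a winning strategy. Fix an infinite sequence of directions, which agent 3 announces in order, and compare the plays for all pairs $(k,u)$. None of them enters the unlabelled sink. By induction on time, agent 1 therefore has the same observations and writes the same letters in all of them. A single transcript results, and the parser finishes on it. It passes the counter monitor for every $k$ and the column monitor for every $u$, so it is correct. Each row depends only on the directions announced before it. These transcripts thus define a winning strategy for Builder.

For solitary systems, we delete agent 3 and always use direction 0. Lemma 8 gives both claims. ∎

### 6.3 Hardness for ATL\*

With an LTL goal, the column need not be secret, since it can be chosen after the transcript is complete.

In the next two reductions, the state reached by writing a letter is labelled with that letter, unless the parser fails. It is also labelled $blk$ if the letter begins a block. We write $one$ for the proposition of the letter 1. Failure leads to an unlabelled sink.

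After the parser finishes, an opponent writes the $m$ bits of a number $u$, in $m$ steps through fresh states. The state reached by writing bit $k$ is labelled $\mathsf u_k$ iff that bit is 1. The play ends in a sink labelled $goal$. Define
$$at_{\mathsf u}=blk\wedge\bigwedge_{k<m}(\mathbf X^k one\leftrightarrow\mathbf F\,\mathsf u_k),$$
$$count=\mathbf G\Big((blk\wedge\mathbf X^{m+1}blk)\to\bigwedge_{k<m}\Big(\mathbf X^{m+1+k}one\leftrightarrow\big(\mathbf X^k one\oplus\bigwedge_{l<k}\mathbf X^l one\big)\Big)\Big),$$
$$match_R=\mathbf G\bigwedge_{(x,x')\in\Pi^2\setminus R}\neg\Big(at_{\mathsf u}\wedge\mathbf X^m x\wedge\mathbf X\big(\neg at_{\mathsf u}\ \mathbf U\ (at_{\mathsf u}\wedge\mathbf X^m x')\big)\Big),$$
and let $\psi_R=\mathbf F\,goal\wedge count\wedge match_R$. These formulae have polynomial size.

On a play that reaches $goal$, the formula $at_{\mathsf u}$ holds exactly at the first letters of the blocks of index $u$. Hence a play satisfies $\psi_R$ iff the parser finishes and the transcript is well indexed and $R$-matched at $u$.

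**Lemma 10.** *Model checking simple ATL\* formulae $\langle\langle\{1\}\rangle\rangle\psi$ is EXPSPACE-hard for two agents of types $(\mathrm{IR},\mathrm{Ir})$.*

*Proof.* Take a solitary system, always use direction 0, and let agent 2 write $u$. A strategy of agent 1 determines the transcript before agent 2 has any influence. Agent 2 writes its bits in distinct states, so every $u$ is produced by some Ir strategy. Thus $\langle\langle\{1\}\rangle\rangle\psi_V$ holds iff a correct transcript exists. Now apply Lemma 8(1). ∎

For doubly exponential width, a column number is too long to be written down by the opponent and compared in this way. Instead, the opponent secretly marks two cells. If their tiles do not match, a perfectly informed coalition member must show that they lie in different columns.

**Lemma 11.** *Model checking simple ATL\* formulae $\langle\langle\{1,2\}\rangle\rangle\psi$ is 3EXPTIME-hard for three agents of types $(\mathrm{iR},\mathrm{IR},\mathrm{IR})$.*

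*Proof.* We reduce from row games of width $N=2^{2^m}$.

*Encoding.* Let $\Pi=\{0,1\}^2\times\Sigma$, and call each segment a *cell*. A cell with payloads $(b_0,b'_0,\sigma_0),\ldots,(b_l,b'_l,\sigma_l)$ has *address* $b_0\ldots b_l$, least significant bit first, and *tile* $\sigma_l$. A row ends with a cell whose address bits are all 1.

The parser now uses these notions of tile and row. In addition, it fails if the first cell has a nonzero address, or if in some cell $b'_0\ldots b'_l$ is not the address plus 1 modulo $2^{l+1}$. These changes need constantly many extra bits, one of them a carry.

Let $R$ relate two payloads iff the second component of the earlier one equals the first component of the later one. Suppose that the parser finishes on a well-indexed transcript that is $R$-matched at every $u$. Then all addresses have $2^m$ bits, and successive cells have the addresses $0,1,\ldots,N-1,0,1,\ldots$. So every row has $N$ cells, and the address of a cell is its column. Only the relation $V$ remains to be enforced.

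*The model.* Agent 3 gives the directions, and may mark a cell at the step in which its first letter is written. A *marker* component of the state admits at most two marks, the second in the row immediately after that of the first. It ignores all other requests and stores the tiles of the marked cells. Propositions $mk_1$ and $mk_2$ hold at the letters of the first and second marked cell. Agent 1 observes everything except the marker component.

After the parser finishes, agent 3 writes $u$. Agent 2 then writes a number $v<2^m$ in the same way, using propositions $\mathsf v_k$. The play ends in a sink labelled $goal$, which retains the marker component. This sink is also labelled $clash$ iff two cells were marked and their tiles do not form a pair in $V$. The model has polynomial size.

Let $\beta$ be the disjunction of the payloads with first component 1, and define $at_{\mathsf v}$ like $at_{\mathsf u}$. For $e\in\{1,2\}$, put $bit_e=\mathbf F(mk_e\wedge at_{\mathsf v}\wedge\mathbf X^m\beta)$. On a finished, well-indexed transcript, this says that bit $v$ of the address of the $e$-th marked cell is 1. Our formula is
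$$\langle\langle\{1,2\}\rangle\rangle\Big(\psi_R\wedge\big(\mathbf F\,clash\to(bit_1\oplus bit_2)\big)\Big).$$

*Correctness.* If Builder wins, agent 1 writes the encoding of the rows prescribed by a winning strategy, so $\psi_R$ holds. If $clash$ holds, the marked cells lie in different columns. Agent 2 knows both addresses from the history and names a position $v$ at which they differ.

Conversely, fix a winning collective strategy and a sequence of directions. Agent 1 does not see the marks, so the transcript depends neither on them nor on $u$. As $\psi_R$ holds for every $u$, the transcript consists of rows of width $N$ in the required languages, and its last row contains an accepting tile.

Suppose that two cells in the same column of consecutive rows violate $V$. Agent 3 has a strategy that gives the fixed directions and marks these two cells. Then $clash$ holds. The two addresses are equal, so $bit_1\oplus bit_2$ is false for every $v$, a contradiction. Hence the transcript encodes a play won by Builder. Each row depends only on earlier directions, so Builder has a winning strategy. Now apply Lemma 8(3). ∎

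### 6.4 The Classification

We use two known results. First, ATL\* model checking is 2EXPTIME-hard when all agents have type IR [Alur et al., 2002]. Second, model checking $\langle\langle\{1,2\}\rangle\rangle\mathbf G\,ok$ is undecidable for three agents of types $(\mathrm{iR},\mathrm{iR},\mathrm{IR})$ [Dima and Tiplea, 2011; Zhang et al., 2018, Theorem 1].

**Theorem 2.** *On explicitly given ACGS, each decidable problem in Table 1 is complete for the class shown, and the other two problems are undecidable. The lower bounds hold without epistemic modalities.*

*Moreover, fix $Ag$, $\pi$ and $A\subseteq Ag$. For either logic, model checking formulae whose only coalition modality is $\langle\langle A\rangle\rangle$ is decidable iff $A$ has at most one iR member or all agents outside $A$ are memoryless.*

*Proof.* Theorem 1 gives decidability and the upper bounds. Adding an agent with a single action, of any type and on either side, changes no outcome. With this padding, the lower bounds are obtained as follows.

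- In the first row, they follow from Lemma 7, Lemma 10 and [Alur et al., 2002].
- In the other rows, the EXPSPACE and 2EXPTIME bounds follow from Lemma 9.
- The 3EXPTIME bound is Lemma 11.

Finally, suppose that $A$ has two iR members and a perfect-recall opponent. By Lemma 1, it does not matter whether that opponent has type iR or IR. Padding then embeds the undecidable three-agent problem. ∎

The result can also be stated as a condition on the model alone, which is the form of the theorem of Zhang et al. [2018].

**Corollary 1.** *Consider arbitrary formulae, and allow any number of memoryless agents.*

1. *On ACGS with at most two perfect-recall agents, model checking is 2EXPTIME-complete for both ATLK and ATLK\*.*
2. *On ACGS with at most one iR agent, it is 2EXPTIME-complete for ATLK and 3EXPTIME-complete for ATLK\*.*
3. *For every fixed assignment of types that meets neither condition, it is undecidable already for ATL.*

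*Proof.* In case 1, each coalition has at most one perfect-recall member or has only memoryless opponents. Lemmas 3–5 give the upper bound, and Lemma 9 gives the lower bound. In case 2, the upper bounds are those of the first three rows of Table 1, and Lemmas 9 and 11 give the lower bounds. In case 3, there are two iR agents and a third perfect-recall agent, so Theorem 2 applies to the coalition of the first two. ∎

## 7 Related Work

Zhang et al. [2018] introduced ACGS and stated the PSPACE and 2EXPTIME bounds in the first row of Table 1. Their parity game for ATL\* tracks sets of partial strategies of the opponents. Our records are a polynomial-size substitute for those sets. We recall that a 2019 journal version of their paper announces $\Delta_3^P$-completeness for ATL without iR agents, but we have not been able to consult it. Under the semantics used here, that bound would imply $\mathrm{PSPACE}=\Delta_3^P$ by Lemma 7.

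The closest other work is [Raju et al., 2020]. It proves PSPACE-completeness for two-player turn-based games in which a fully informed player faces a memoryless, partially informed one. Lemma 7 uses their idea that a memoryless opponent is unpredictable at observations not yet visited. Their setting has no iR players, coalitions or mixed opponents.

Kupferman et al. [2011] study the synthesis of a single system against environments of bounded size. Chatterjee and Doyen [2014] obtain EXPSPACE and 2EXPTIME bounds for a different kind of weak adversary, which has perfect recall and is followed by a third, helpful player. They also let a less informed player announce a decision rule for a better informed one, as we do in Lemma 6, and they use the step-counting argument of Lemma 1. Keeping one current state per initial hypothesis is familiar from deterministic POMDPs [Littman, 1996; Bonet, 2009]. Lemma 3 combines this with one partition of the hypotheses for each agent.

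Against unrestricted opponents, decidability for several iR agents is usually obtained from hierarchical information [Peterson and Reif, 1979; Pnueli and Rosner, 1990; Berthon et al., 2017] or from public actions [Belardinelli et al., 2017]. Lemma 3 needs neither. The coalitions of Section 5.3 are hierarchical, so the contribution there is the exact complexity in the presence of memoryless agents. Lemma 11 uses no memoryless agent and reflects the familiar cost of one exponential per level of information. We prove it because the exact bound is needed when the upper level is perfectly informed. Hidden checks and indexed encodings of computations go back to Peterson and Reif [1979] and Vardi and Stockmeyer [1985].

## 8 Conclusion and Future Work

We determined which combinations of strategy types make ATLK and ATLK\* model checking on ACGS decidable, and gave tight bounds for all decidable cases of Table 1. We also replaced the argument for the PSPACE bound without iR agents.

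The table groups the types Ir and ir together, and our ATL lower bounds use an opponent of type ir. We leave open the exact complexity of ATL when every memoryless opponent has perfect information. Succinctly represented models and history-based epistemic modalities also remain to be studied.

## References

[Alur et al., 2002] R. Alur, T. A. Henzinger, and O. Kupferman. Alternating-time temporal logic. *Journal of the ACM*, 49(5):672–713, 2002.

[Belardinelli et al., 2017] F. Belardinelli, A. Lomuscio, A. Murano, and S. Rubin. Verification of multi-agent systems with imperfect information and public actions. In *AAMAS*, 2017.

[Berthon et al., 2017] R. Berthon, B. Maubert, and A. Murano. Decidability results for ATL\* with imperfect information and perfect recall. In *AAMAS*, 2017.

[Bonet, 2009] B. Bonet. Deterministic POMDPs revisited. In *UAI*, 2009.

[Chandra et al., 1981] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1):114–133, 1981.

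[Chatterjee and Doyen, 2014] K. Chatterjee and L. Doyen. Games with a weak adversary. In *ICALP*, 2014. arXiv:1404.5453.

[Chlebus, 1986] B. S. Chlebus. Domino-tiling games. *Journal of Computer and System Sciences*, 32(3):374–392, 1986.

[Dima and Tiplea, 2011] C. Dima and F. L. Tiplea. Model-checking ATL under imperfect information and perfect recall semantics is undecidable. arXiv:1102.4225, 2011.

[Jurdziński, 2000] M. Jurdziński. Small progress measures for solving parity games. In *STACS*, 2000.

[Kupferman et al., 2011] O. Kupferman, Y. Lustig, M. Y. Vardi, and M. Yannakakis. Temporal synthesis for bounded systems and environments. In *STACS*, 2011.

[Littman, 1996] M. L. Littman. *Algorithms for Sequential Decision Making*. PhD thesis, Brown University, 1996.

[Peterson and Reif, 1979] G. L. Peterson and J. H. Reif. Multiple-person alternation. In *FOCS*, 1979.

[Piterman, 2006] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. In *LICS*, 2006.

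[Pnueli and Rosner, 1990] A. Pnueli and R. Rosner. Distributed reactive systems are hard to synthesize. In *FOCS*, 1990.

[Raju et al., 2020] D. Raju, R. Ehlers, and U. Topcu. Playing against opponents with limited memory. arXiv:2002.07274, 2020.

[Reif, 1984] J. H. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences*, 29(2):274–301, 1984.

[Schobbens, 2004] P.-Y. Schobbens. Alternating-time logic with imperfect recall. *Electronic Notes in Theoretical Computer Science*, 85(2):82–93, 2004.

[Vardi and Stockmeyer, 1985] M. Y. Vardi and L. J. Stockmeyer. Improved upper and lower bounds for modal logics of programs. In *STOC*, 1985.

[Vardi and Wolper, 1994] M. Y. Vardi and P. Wolper. Reasoning about infinite computations. *Information and Computation*, 115(1):1–37, 1994.

[Zhang et al., 2018] Y. Zhang, F. Song, and T. Chen. Making agents' abilities explicit. arXiv:1811.10901, 2018.

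[Zielonka, 1998] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science*, 200:135–183, 1998.

## A Proof of Lemma 7

Let $\Psi$ be a closed prenex quantified Boolean formula with variables $x_1,\ldots,x_k$, in order of quantification. Assume that its matrix is a conjunction of nonempty clauses. The play starts in $pick_1$ and proceeds as follows.

- In $pick_j$ with $j\le k$, a literal $\ell\in\{x_j,\neg x_j\}$ is chosen, by agent 1 if $x_j$ is existential and by agent 2 otherwise. The play moves to $show_\ell$.
- In $show_\ell$, agent 2 plays a bit $b$. The play passes through $seen_{\ell,b}$ to $pick_{j+1}$.
- In $pick_{k+1}$, agent 2 chooses a clause. In the state of that clause, agent 1 chooses one of its literals $\ell$ and a bit $b$. The play moves to $test_{\ell,b}$.
- In $test_{\ell,b}$, agent 2 plays a bit. If it equals $b$, the play enters a sink labelled $goal$. Otherwise it enters an unlabelled sink.

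The only non-singleton $\sim_2$-classes are the sets $\{show_\ell,test_{\ell,0},test_{\ell,1}\}$.

If $\Psi$ is true, agent 1 can choose its literals so that every clause contains a chosen literal. In the clause named by agent 2, it selects such a literal $\ell$ and the bit played earlier in $show_\ell$. Agent 2 must repeat that bit, so $goal$ is reached.

If $\Psi$ is false, fix any strategy of agent 1. Let agent 2 choose its literals so that some clause contains no chosen literal, and then name that clause. When the play reaches $test_{\ell,b}$, the state $show_\ell$ has not been visited. Let agent 2 play $1-b$ there. Before the sink, this play visits each $\sim_2$-class at most once, so the actions of agent 2 extend to an ir strategy. The play is thus an outcome that avoids $goal$. ∎

## B Proof of Lemma 8

For $f(n)\ge\log n$, alternating space $f$ equals deterministic time $2^{O(f)}$ [Chandra et al., 1981]. In each of the three cases, a language in the stated class is therefore accepted by a one-tape alternating machine that stays within $N$ cells, for some $m$ polynomial in the input length. In case 1 the machine can be taken deterministic, with all states existential. We may assume that each non-halting configuration has two successors, numbered 0 and 1 and possibly equal.

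Write configurations as words of tape symbols, with the control state attached to the scanned cell. Tiles are pairs of such symbols, so a row is a pair $(D,D')$ of words of equal length. Define the row system as follows.

- $L_\bot$ consists of the pairs $(D,D)$ in which $D$ is the initial configuration followed by blanks.
- $L_d$ consists of the pairs in which $D$ is a non-halting configuration and $D'$ is a successor of $D$. If $D$ is universal, $D'$ must be successor number $d$.
- $V$ relates $(x,y)$ to $(x',y')$ iff $y=x'$.
- A tile is accepting iff its second component carries the accepting state.

A step changes only the scanned cell and one neighbour, so the three languages have deterministic automata computable in polynomial time. The relation $V$ forces the first configuration of each row to equal the second configuration of the preceding row. The game of width $N$ is therefore the acceptance game of the machine, with Builder resolving the existential choices and Spoiler the universal ones. In case 1 there are no universal configurations, so $L_0=L_1$. ∎
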